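# Nearly optimal online sharing of computation among low-width Bayesian network queries

Claude

*Autonomous unpublished manuscript*

**Abstract** Pruning barren variables can make each query to a *Bayesian network* (BN) cheap, but different queries retain different parts of the network, so it is unclear how much work they can share. We give a deterministic online architecture whose sharing is nearly optimal instance by instance. Consider a BN with $n$ variables, at most $d$ states per variable, positive probabilities and fixed evidence. Suppose each query has at most $k$ variables and, after pruning, a *join tree* (JT) with at most $k$ variables per node. The total size of the tables we build is within a factor $d^{O(k)}2^{O(\sqrt{(k+\log\log n)\log n})}$ of the best offline schedule for the same BN and queries. This factor is $n^{o(1)}$ whenever $d^k=n^{o(1)}$. The competing schedule may sum out variables and apply arbitrary pointwise operations to tables of any size, provided it is correct for all domains and all positive probabilities. The same factor holds against monotone arithmetic circuits when every unobserved variable has at least three states. Given the JTs, our schedule is planned from labels alone in polynomial time, which is not counted in its cost.

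**Keywords** Bayesian networks · Join trees · Barren variables · Multiple queries · Instance optimality

## 1 Introduction

There are two classical ways to answer many queries in a *Bayesian network* (BN). *Join tree* (JT) propagation (Jensen et al. 1990; Shafer and Shenoy 1990) shares its messages among all queries, but needs one tree for the whole network. *Direct computation* (DC) first removes the *barren variables* of a query (Shachter 1986). This can shrink the tables exponentially, but work is then repeated from one query to the next. Zhang (1998) compares the two approaches, and LAZY propagation (Madsen and Jensen 1999) brings pruning into the JT.

Butz et al. (2009) separate the modeling of inference from its physical computation. Their architecture labels every message with *conditional probability tables* (CPTs) before any number is computed, and derives work schedules from the labels. They point out that barrenness depends on the destination of a message, and that the same variables can be eliminated more than once. They leave the removal of this duplication open. Behind that problem is a general question. Can modeling remove essentially all avoidable work from a given collection of queries?

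Several methods reuse intermediate results. Dynamic jointrees (Darwiche 1998) and marginal trees (Butz et al. 2016) keep messages as the pruned network changes. Balanced hierarchies speed up queries when the whole network has a narrow JT (Delcher et al. 1996; Acar et al. 2008). Kanagal and Deshpande (2009) and Ciaperoni et al. (2022) store shortcuts in a fixed JT, while Aslay et al. (2021) select tables to store for a fixed elimination order. To our knowledge, no earlier method has been proved close to the best of all schedules. The best schedule may coordinate the elimination orders of different queries, read CPTs that are barren for the query at hand, and divide out what it does not need.

In this study, we answer the question for queries that have common evidence and low width after pruning. Our architecture sees the queries one at a time. On every BN with positive CPTs, its cost is within a factor $n^{o(1)}$ of the best schedule chosen in hindsight, provided each query and each node of its own JT has $n^{o(1)}$ configurations (Theorem 4). The treewidth of the whole network is unrestricted. The comparison covers every schedule of pointwise operations and summations that is correct for all domains and positive CPTs. When unobserved variables have at least three states, it also covers monotone arithmetic circuits, which can share individual table entries (Theorem 5). Cost always means physical computation. The modeling takes polynomial time and is accounted for separately.

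The proof identifies a combinatorial quantity, the number of *witnesses* of a workload, that bounds all these methods from below and our architecture from above. Witnesses are an analogue of the string attractors of Kempa and Prezza (2018). In the same way, our problem is related to approximating the smallest grammar of a string or tree (Charikar et al. 2005; Jeż and Lohrey 2016), although here the objects are graphs, each with many possible decompositions. The other tools we borrow are credited where they are used.

Definitions are collected in Section 2, and the architecture is described in Section 3. Section 4 proves its correctness and bounds its cost. Sections 5 and 6 compare it with arbitrary schedules and with arithmetic circuits. Section 7 concludes.

## 2 Definitions

A BN consists of a directed acyclic graph on a set $U$ of $n\ge4$ variables and a CPT for each variable given its parents. The product of the CPTs is the joint distribution $p$. Every variable has between $2$ and $d$ states, and all CPT entries are positive. We write $An(X)$ for the set consisting of $X$ and its ancestors.

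Evidence $E=e$, possibly empty, is fixed throughout. The unobserved variables are partitioned into
$$H=An(E)-E\qquad\text{and}\qquad F=U-An(E).$$
Every child of a variable in $F$ is in $F$. Let $fa(x)$ be the set of unobserved variables among $x$ and its parents. Let $\theta_x$ be the CPT of $x$ with $e$ substituted, so that $\theta_x$ is a table on $fa(x)$.

**Definition 1** A *JT* of an undirected graph is a tree whose nodes are sets of vertices, such that every vertex and edge lies in a node, and the nodes containing any one vertex form a subtree. It is a *$k$-JT* if no node has more than $k$ vertices.

Every complete set of vertices lies in some node of a JT. By merging nested neighbouring nodes, we may assume that a JT of a nonempty graph has no more nodes than the graph has vertices.

**Definition 2** A *query* is a nonempty set $X\subseteq U-E$, and its *answer* is the table $p(X|e)$. Form a graph on $An(X\cup E)-E$ by making $fa(x)$ complete for every $x\in An(X\cup E)$. The *query graph* $G_X$ consists of the components of this graph that meet $X$. Its vertex set is $V_X$. A variable $x\in An(X\cup E)$ is *relevant* to $X$ if $fa(x)$ meets $V_X$.

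**Definition 3** A *workload of width $k$* is a sequence of distinct queries $X$, each with $|X|\le k$ and each supplied with a $k$-JT of $G_X$. We write $q$ for the number of queries and $r$ for the number of variables relevant to at least one of them.

If a $k$-JT exists but is not supplied, a $2k$-JT can be found in time $2^{O(k)}n$ (Korhonen 2021). This affects only the constants below.

Let $\mu=p(H|e)$. Let $G_H$ be the graph on $H$ obtained by making $fa(x)$ complete for every $x\in An(E)$. Since $\mu$ factorizes over $G_H$, separation in $G_H$ implies conditional independence under $\mu$ (Lauritzen 1996). Each component of $G_H$ lies inside $V_X$ or avoids it. Each variable of $An(X)\cap F$ has a directed path within $F$ to $X$, and hence belongs to $V_X$. Therefore
$$p(V_X|e)=\mu(V_X\cap H)\prod_{x\in V_X\cap F}\theta_x. \tag{1}$$

**Definition 4** A *schedule* is a sequence of tables. Each has a set of variables as its *scope* and is obtained in one of three ways.

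1. *Input.* The table is a CPT, a table $\theta_x$, or the indicator of the observed value of a variable in $E$.
2. *Combination.* A fixed function $\mathbb R^2\to\mathbb R$ is applied pointwise to two earlier tables. The new scope contains both of their scopes.
3. *Summation.* One variable is summed out of an earlier table.

**Definition 5** A schedule is *valid* for a workload if each query $X$ has a designated table, with scope $X$, that equals $p(X|e)$ for every choice of finite domains, positive CPTs and observed values. Its *cost* is the total number of entries in its tables under the actual domains. The least cost of a valid schedule is denoted by $\mathrm{OPT}$.

Shafer–Shenoy, Hugin and LAZY propagation, DC with caching, and arc reversal all yield valid schedules when they operate on whole tables without inspecting the numbers. A schedule may be tuned to the actual domain sizes. It only has to remain correct for other sizes.

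*Example 1* Take a chain $x_1\to\cdots\to x_{2h}$ of binary variables and a permutation $\pi$ of $\{1,\ldots,h\}$. For each $i\le h$, add a binary variable $z_i$ with parents $x_i$ and $x_{h+\pi(i)}$. With no evidence, the queries $\{z_i\}$ form a workload of width $3$.

If $\pi$ transposes a $\sqrt h\times\sqrt h$ array, the network has a grid minor of that size. Every JT for the whole network then has a node with $2^{\Omega(\sqrt h)}$ configurations. DC with the elimination order $x_1,x_2,\ldots$ costs $\Theta(h^2)$ even with a cache, because the tables produced after eliminating $x_i$ contain $z_i$.

Yet $\mathrm{OPT}=O(h)$. Build $p(x_i)$ and $p(x_{h+1}|x_i)$ for $i\le h$, and $p(x_j|x_{h+1})$ for $j>h+1$, each from a neighbouring table. Every query then takes $O(1)$ operations.

## 3 Modeling shared computation

We first define the units of work that can be shared. For a set $P$ in a query graph, $N(P)$ denotes the set of vertices outside $P$ that have a neighbour in $P$.

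**Definition 6** For a connected set $P\subseteq V_X-X$ of $G_X$, let
$$R(P)=\{x\in V_X\cap F: fa(x)\cap P\ne\emptyset\}.$$
We call $P$ a *piece* of $G_X$ if $R(P)\neq\emptyset$. Its set of *exits* is $O(P)=R(P)-P$, which is a subset of $N(P)$. Its *label* is the pair $(N(P),O(P))$. Its *table*, with scope $N(P)$, is
$$\psi_P=\sum_P\ \mu\big(P\cap H\,\big|\,N(P)\cap H\big)\prod_{x\in R(P)}\theta_x. \tag{2}$$

*Example 2* The heart disease network of Butz et al. (2009) contains the arcs $\mathsf c\to\mathsf d$, $\mathsf c\to\mathsf e$, $\mathsf d\to\mathsf f$, $\mathsf e\to\mathsf f$ and $\mathsf c\to\mathsf h$. Assume there is no evidence. The piece $\{\mathsf c,\mathsf d,\mathsf e\}$ has table $p(\mathsf f)$ for the query $\{\mathsf f\}$ and table $p(\mathsf f,\mathsf h)$ for the query $\{\mathsf f,\mathsf h\}$. The smaller piece $\{\mathsf d,\mathsf e\}$ has label $(\{\mathsf c,\mathsf f\},\{\mathsf f\})$ and table $p(\mathsf f|\mathsf c)$ for both.

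**Lemma 1** *Let $P$ be a piece of $G_X$.*

*(a) $P$ has an exit. Two disjoint, nonadjacent pieces of $G_X$ have no common exit.*

*(b) Let $S\supseteq N(P)$ be disjoint from $P$. Without knowledge of $X$, the sets $S$ and $O(P)$ determine $P$, $R(P)$, all edges incident with $P$, and $\psi_P$. In particular, the label determines them.*

*Proof* Every $x\in P\cap F$ has a directed path to $X$, and the first vertex of this path outside $P$ is an exit. If $P\cap F=\emptyset$, every member of $R(P)$ is an exit. A set $fa(x)$ is complete, so it cannot meet two disjoint, nonadjacent sets. This proves (a).

For (b), let $P'$ be the smallest set with the following properties:

- It contains $fa(x)-S$ whenever $x\in O(P)$ or $x\in P'\cap F$.
- It contains every $G_H$-neighbour outside $S$ of a vertex in $P'\cap H$.

Since $P$ has both properties, $P'\subseteq P$. Following the above paths backwards from the exits gives $P\cap F\subseteq P'$. Hence $fa(x)-S\subseteq P'$ for every $x\in R(P)$, and $P'$ is nonempty.

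Every edge incident with $P$ lies in $G_H$ or in $fa(x)$ for some $x\in R(P)$. Thus no edge joins $P'$ to $P-P'$, and connectivity gives $P'=P$. Finally, $R(P)=O(P)\cup(P\cap F)$, which determines the incident edges and (2). □

From now on, pieces with the same label are identified.

**Definition 7** Pieces $P$ and $T$, possibly of different query graphs, are *compatible* if, for every $y\in P\cap T$,
$$\{x\in R(P):y\in fa(x)\}=\{x\in R(T):y\in fa(x)\}.$$

If $P$ and $T$ are compatible, each vertex of $P\cap T$ has the same neighbours in both query graphs. A piece $Q\subseteq P$ that avoids $N(T)$ is therefore either disjoint from $T$ or contained in $T$. In the second case, it is a piece of both graphs, with the same label.

**Definition 8** Let $P$ be a piece and $Y\subseteq P$. The *parts* of $(P,Y)$ are the components of $P-Y$ that are pieces. The *torso* is the graph on $Y$ in which two vertices are adjacent if they are joined by a path whose interior, possibly empty, lies in $P-Y$. We call $Y$ *thin in $P$* if the torso has a $2k$-JT.

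By Lemma 1(a), there are at most $|Y|+|N(P)|$ parts. If $Y$ is thin in $P$ and $Q\subseteq P$ is a piece of the same graph, then $Y\cap Q$ is thin in $Q$, because its torso is a subgraph of the original torso.

The next lemma uses the standard closure of a set of tree nodes under lowest common ancestors (see Fomin et al. 2012).

**Lemma 2** *Given a piece $P$, a set $Z\subseteq P$ and a number $s\ge1$, one can find in polynomial time a thin set $Y=\mathrm{Split}(P,Z,s)$, with a $2k$-JT of its torso, such that $Z\subseteq Y$ and*
$$|Y|\le2k\big(|Z|+|N(P)|+|P|/s\big).$$
*Every component of $P-Y$ has at most $s$ vertices and at most $2k$ neighbours.*

*Proof* Restrict the given $k$-JT to $P\cup N(P)$ and root it. For each vertex of $Z\cup N(P)$, mark a node containing it. Next, as long as possible, mark a lowest node whose subtree contains more than $s$ undiscarded vertices of $P$, and discard those vertices. This marks at most $|P|/s$ further nodes. Close the marked set under lowest common ancestors, which at most doubles it. Let $Y$ consist of the vertices of $P$ in marked nodes. The bound on $|Y|$ follows.

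Let $C$ be a component of $P-Y$. It meets no marked node. If a vertex of $C$ is ever discarded, then at the first such step all of $C$ is undiscarded and lies in the subtree of one child of the chosen node. Otherwise, all of $C$ remains at the end. Either way, $|C|\le s$.

Each maximal unmarked subtree is adjacent to at most two marked nodes. The set $C$ occurs in only one such subtree. Each neighbour of $C$ occurs both there and in a marked node, and hence in one of these two nodes. So $|N(C)|\le2k$. To obtain a $2k$-JT of the torso, replace each maximal unmarked subtree by one node, equal to the union of its marked neighbours, and restrict all nodes to $Y$. □

For a thin set $Y$, the procedure $\mathrm{Assemble}(P,Y)$ appends to the schedule an evaluation of
$$\psi_P=\sum_Y\ \mu\big(Y\cap H\,\big|\,N(P)\cap H\big)\prod_{Q\text{ a part of }(P,Y)}\psi_Q\prod_{\substack{x\in R(P)\\ fa(x)\subseteq Y\cup N(P)}}\theta_x. \tag{3}$$
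Section 4 proves this identity and shows how to evaluate it.

We can now give the architecture. Fix an integer $J$ with $1\le J\le\log_2 n$, and put
$$B=\lceil n^{1/J}\rceil,\qquad s_j=B^j,\qquad \alpha=(4k+1)4^{4k+1},\qquad m=\lceil\alpha\ln(2B)\rceil .$$
For each level $j=1,\ldots,J$, we keep a list $\mathcal T_j$ of *stored* pieces. The lists are initially empty and persist between queries. With each stored piece $T$ we keep a thin set $Y_T$ and references to the tables of the parts of $(T,Y_T)$.

**Algorithm 1** $\mathrm{Build}(P,j)$

*Input:* a piece $P$ with $|P|\le s_j$ and $|N(P)|\le4k$.

*Output:* a reference to a table equal to $\psi_P$.

1. If $j=0$, return $\mathrm{Assemble}(P,P)$.
2. Select members of $\mathcal T_j$ compatible with $P$, each time taking one that covers the most uncovered vertices of $P$. Stop after $m$ selections, or when no further vertex can be covered.
3. *(Store.)* If more than $s_{j-1}$ vertices of $P$ remain uncovered, set $Y_P=\mathrm{Split}(P,\emptyset,s_{j-1})$. Call $\mathrm{Build}(Q,j-1)$ for every part $Q$ of $(P,Y_P)$. Add $P$ to $\mathcal T_j$ and return $\mathrm{Assemble}(P,Y_P)$.
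4. *(Reuse.)* Otherwise, let $Z$ be the union of the sets $P\cap N(T)$ over the selected $T$, and set $Y=\mathrm{Split}(P,Z,|P|)$. Treat each part $Q$ of $(P,Y)$ as follows.
   - If $Q$ meets no selected piece, call $\mathrm{Build}(Q,j-1)$.
   - If $Q$ lies in a selected piece $T$, consider each part $Q'$ of $(Q,Y_T\cap Q)$. When $Q'$ is a part of $(T,Y_T)$, use its stored table. Otherwise, call $\mathrm{Build}(Q',j-1)$. Then call $\mathrm{Assemble}(Q,Y_T\cap Q)$.
5. Return $\mathrm{Assemble}(P,Y)$.

**Algorithm 2** $\mathrm{Answer}(X)$

1. Prepare, as in Lemma 3 below, every component of $G_H$ inside $V_X$ that has not yet been prepared.
2. Call $\mathrm{Build}(P,J)$ for every component $P$ of $G_X-X$ that is a piece.
3. Return the product of these tables $\psi_P$, the table $\mu(X\cap H)$, and the tables $\theta_x$ with $x\in X\cap F$ and $fa(x)\subseteq X$.

Neither algorithm reads a probability. They manipulate graphs and labels, and they append instructions to the schedule.

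## 4 Complexity and correctness

Throughout, the workload has width $k$, and all constants in $O(\cdot)$ are absolute. We begin with the ancestors of the evidence.

**Lemma 3** *The components of $G_H$ met by the workload can be prepared at total cost $d^{O(k)}r$. Afterwards, for any set $S$ of at most $6k$ variables in prepared components, $\mu(S)$ can be built at cost $d^{O(k)}\log n$.*

*Proof* Each such component is a subgraph of a query graph, so it has a $k$-JT. A $k$-JT can be converted in polynomial time into a rooted $3k$-JT of depth $O(\log n)$ (Bodlaender and Hagerup 1998). Merge nested neighbouring nodes and propagate once in this tree. For each node, form the conditional distribution of its variables given those it shares with its parent. Only the CPTs of relevant variables are used, each in one component. This gives the first bound.

To obtain $\mu(S)$, choose a node for each member of $S$ and take the paths from these nodes to their roots. The paths contain $O(k\log n)$ nodes, and the product of their conditionals is the marginal of $\mu$ on their union. Sum out from the leaves upwards, retaining $S$. No table has more than $9k$ variables. □

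**Lemma 4** *Equation (3) holds. If $|N(P)|\le4k$, $Y$ is thin, and the tables of the parts are available, then it can be evaluated at cost $(|Y|+1)\eta$, where $\eta=d^{O(k)}\log n$.*

*Proof* Write $S=N(P)$. For each component $C$ of $P-Y$, the set $N(C)\cap H$ separates $C\cap H$ from the rest of $G_H$. Hence
$$\mu(P\cap H|S\cap H)=\mu(Y\cap H|S\cap H)\prod_C\mu\big(C\cap H\,\big|\,N(C)\cap H\big).$$
Each set $fa(x)$ with $x\in R(P)$ meets at most one $C$. Substitute into (2) and sum out each $C$ separately. The result is $\psi_C$ if $C$ is a piece, and $1$ otherwise. This proves (3).

Take a rooted $2k$-JT of the torso with at most $|Y|+1$ nodes, and add $S$ to every node. A path between vertices of $Y$ that avoids $S$ stays in $P$, and so induces a path in the torso. Thus the intersection of two neighbouring nodes separates, in the query graph, the remaining vertices of $Y$ on its two sides.

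It follows that $\mu(Y\cap H|S\cap H)$ is a product of one conditional per node. Each is the distribution of the $H$-variables of the node given those shared with its parent, or given $S\cap H$ at the root. Each is therefore a quotient of two tables supplied by Lemma 3.

There are at most $2(|Y|+|S|)$ other factors in (3). The scope of each meets $Y$ in a complete set of the torso, and therefore lies in a node. One inward pass, retaining $S$, evaluates (3) using tables with at most $6k$ variables. □

**Theorem 1** *Algorithm 2 produces a valid schedule, and the planning takes time polynomial in $n$ and $q$. Moreover, there is a number $a=O(k^4m)$, with $a\geq 2$, such that:*

- *a call of Build that reuses makes at most $a$ direct recursive calls;*
- *a call that stores makes at most $aB$ direct recursive calls;*
- *every call costs $O(aB\eta)$, apart from its recursive calls.*

*Proof* We first check the input conditions of Build and the counts. A piece passed by Answer has at most $n\le s_J$ vertices, and its neighbours lie in $X$.

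In Step 3, Lemma 2 gives the input conditions for the recursive calls. It also gives $|Y_P|\le2k(4k+B)$, so there are $O(k^2B)$ parts.

In Step 4, $|Z|\le4km$. Hence $|Y|$ and the number of parts are $O(k^2m)$. Each part $Q$ has at most $2k$ neighbours and avoids $N(T)$ for every selected $T$. By compatibility, one of the two listed cases applies. In the first case $Q$ is uncovered, so $|Q|\le s_{j-1}$.

In the second case, $Q$ is also a piece of the query graph of $T$, and $Y_T\cap Q$ is thin in $Q$. Each part $Q'$ lies in a component $C$ of $T-Y_T$. If $C\subseteq Q$, then $Q'=C$, with the same label, and its table is stored. Otherwise, the connected set $C$ contains a vertex of $N(Q)$, so there are at most $2k$ such components. For these,
$$|Q'|\le|C|\le s_{j-1}\qquad\text{and}\qquad N(Q')\subseteq N(C)\cup N(Q).$$
The last union has at most $4k$ members. Thus $Q'$ is a legal input, and by Lemma 1(a) at most $4k$ parts lie in any one $C$. Each $Q$ therefore causes at most $8k^2$ recursive calls. The stated counts and costs follow from Lemma 4 and the bound $|Y_T|=O(k^2B)$.

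By induction and Lemmas 1 and 4, Build returns $\psi_P$. Summing the components of $G_X-X$ out of (1), as in the proof of (3), shows that Answer returns $p(X|e)$. None of these identities depends on the domains, so the schedule is valid.

During one query, the calls at a given level concern pairwise disjoint sets. There are thus at most $(J+1)n$ calls per query, and each list has at most $qn$ members. Step 2 makes at most $n$ selections, so each call takes polynomial planning time. □

It remains to bound how often Step 3 is taken.

**Definition 9** A *witness set* for a workload is a set of pairs $(P,y)$, with $P$ a piece and $y\in P$, that has the following property. For every query $X$ and every piece $Q$ of $G_X$, it contains a pair $(P,y)$ such that $P$ is a piece of $G_X$ and
$$y\in Q\subseteq P .$$
The least size of a witness set is denoted by $\gamma$.

The set of all pairs is a witness set, so $\gamma$ is well defined. The architecture never computes $\gamma$.

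The next lemma is a form of the anti-isolation lemma (see Pilipczuk and Wahlström 2018). We derive it from the bound on important separators (Chitnis et al. 2013, Lemma 4.2 of the arXiv version), which we use as follows. For vertices $y,t$ of a graph and an integer $b$, there is a list of at most $4^b$ vertex sets, each of size at most $b$ and each separating $y$ from $t$. For any such separator $S$, some listed separator leaves reachable from $y$ every vertex that $S$ leaves reachable.

**Lemma 5** *Consider a family of connected vertex sets in a graph, each containing a vertex $y$ and each having at most $4k$ neighbours. Some subfamily of at most $\alpha$ sets has the same union.*

*Proof* Let $C_1,\ldots,C_\ell$ be a minimal subfamily with that union, and assume $\ell\ge2$. Each $C_i$ has a vertex $z_i\ne y$ that lies in none of the others. Add a new vertex $t$ adjacent to $z_1,\ldots,z_\ell$.

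The set consisting of $z_i$ and the original neighbours of $C_i$ separates $y$ from $t$. It has size at most $b=4k+1$, and it leaves a neighbour of $z_i$ reachable from $y$. Some listed separator also leaves this neighbour reachable, so it must contain $z_i$. Hence $\ell\le b4^b=\alpha$. □

**Lemma 6** *Each list $\mathcal T_j$ has at most $2\alpha B\gamma$ members.*

*Proof* Fix a witness set of size $\gamma$. Assign to each stored piece a pair that witnesses it in the query for which it was stored. Let $T_1,T_2,\ldots$ be the members of $\mathcal T_j$ assigned to one pair $(P,y)$, in the order of storage.

All $T_i$ lie in $P$. By Lemma 1(b), they are pairwise compatible. They are also connected, with unchanged neighbourhoods, in any query graph of which $P$ is a piece. Since they all contain $y$, Lemma 5 applies. Their union therefore has at most $\alpha s_j$ vertices.

We claim that each $T_i$ has more than $s_{j-1}/2$ vertices outside $T_1\cup\cdots\cup T_{i-1}$. Suppose not. By Lemma 5, at most $\alpha$ of the earlier pieces cover all but $s_{j-1}/2$ vertices of $T_i$. All of them were available in Step 2 of the call that stored $T_i$. Whenever $u>s_{j-1}/2$ vertices were uncovered, the next selection therefore covered at least $(u-s_{j-1}/2)/\alpha$ of them. At the end of Step 2, the number uncovered was at most
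$$\frac{s_{j-1}}2+\Big(1-\frac1\alpha\Big)^{m}s_j\ \le\ \frac{s_{j-1}}2+\frac{s_j}{2B}\ =\ s_{j-1}.$$
Then $T_i$ would not have been stored, which proves the claim.

Consequently, at most $\alpha s_j/(s_{j-1}/2)=2\alpha B$ pieces are assigned to each pair. □

**Theorem 2** *With a suitable $J$, depending only on $n$ and $k$, the schedule produced for any workload of width $k$ has cost at most $\rho\,(\gamma+q+r)$, where*
$$\rho=d^{O(k)}\,2^{O\left(\sqrt{(k+\log\log n)\log n}\right)}. \tag{4}$$
*Its tables have $O(k)$ variables. If $E=\emptyset$, it uses only multiplication and summation.*

*Proof* Let $c_j$ be the number of calls of Build at level $j$ over the whole workload. Lemma 1(a) gives $c_J\le kq$. Theorem 1 and Lemma 6 give
$$c_{j-1}\le a\,c_j+2a\alpha B^2\gamma .$$
Hence there are $O\big(Ja^J(kq+\alpha B^2\gamma)\big)$ calls, each of cost $O(aB\eta)$. Steps 1 and 3 of Answer add $d^{O(k)}r+O(q\eta)$. Since $a=2^{O(k)}\log n$ and $B\le2n^{1/J}$, the total is at most
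$$d^{O(k)}\,(2^k\log n)^{O(J)}\,n^{3/J}\,(\gamma+q+r).$$
Taking $J=\big\lceil\sqrt{\log n/(k+\log\log n)}\,\big\rceil$, with logarithms to base $2$, gives (4).

The bound on scopes comes from Lemmas 3 and 4. Division is used only for $\mu$, which is absent when $E=\emptyset$. □

## 5 Comparison with arbitrary schedules

The tables of an arbitrary schedule need not be tables of pieces, and they need not have any probabilistic meaning. We show that the schedule nevertheless yields a witness set. The proof adapts the parity construction of Cai et al. (1992) to CPTs and evidence.

**Theorem 3** *Every valid schedule has cost at least $\max(\gamma,q,r)$.*

*Proof* Distinct queries need distinct tables, so the cost is at least $q$. For the other two bounds, fix a query $X$ and let $R$ be the set of variables relevant to it. We choose domains and CPTs on which to run the schedule.

*The instance.* Each $y\in V_X$ is a vector of bits. It has one bit $b_{yx}$ for every child $x\in R$, and one further bit $b_y$ if $y\in X$. There is at least one bit, since $y$ belongs to $X$ or has a child in $An(X\cup E)$. Every other variable is a single bit, and all observed values are $0$.

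For $x\in R$, let $\pi_x$ be the sum modulo $2$ of all bits of $x$ and of the bits $b_{yx}$ of its unobserved parents $y$. The CPT of $x$ gives weight $3$ to states with $\pi_x=0$ and weight $1$ to the others. Exactly half the states get each weight, so the normalizing constant does not depend on the parents. All other CPTs are uniform. Call this instance $\Theta$. Let $\Theta_x$ be obtained from it by exchanging the two weights at $x$.

*The answer distinguishes $\Theta_x$ from $\Theta$.* Regard $b_{yx}$ as an edge between $y$ and $x$, and $b_y$ as a half-edge at $y$. Every component of the resulting graph on $R$ contains a half-edge. Thus, with the observed values set to $0$, the linear forms $\pi_x$ are linearly independent.

Given the evidence, the $\pi_x$ are therefore independent random bits. Under $\Theta$, each is zero with probability $3/4$. Their sum is $\sum_{y\in X}b_y$, since every other bit is counted twice. The posterior expectation of $(-1)^{\sum_{y\in X}b_y}$ is thus $2^{-|R|}$ under $\Theta$ and $-2^{-|R|}$ under $\Theta_x$.

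In particular, the schedule must read the CPT of every relevant variable, so its cost is at least $r$.

*Symmetry.* Suppose the states of an unobserved variable $y$ are permuted in all CPTs. By induction on the schedule, every table with $y$ in its scope is permuted accordingly, and every other table is unchanged.

Complementing $b_{yx}$ is such a permutation of $y$, and it interchanges $\Theta_y$ and $\Theta_x$. Complementing $b_y$ interchanges $\Theta_y$ and $\Theta$. Adjacent vertices $y,y'$ of $G_X$ lie in a common set $fa(x)$. Hence $\Theta_y$ can be turned into $\Theta_{y'}$, by way of $\Theta_x$, using permutations of $y$ and $y'$ alone. This proves the following.

(∗) If a table has scope $S$, and $x$ is connected to a member of $X$ in $G_X-S$, then the table is the same under $\Theta_x$ and $\Theta$.

*The witnesses.* Let $Q$ be a piece of $G_X$, and fix $x\in Q$. Say that a table *detects* $Q$ if its scope avoids $Q$ and it differs between $\Theta_x$ and $\Theta$. The answer to $X$ detects $Q$. Let $\phi$ be the first table that does, and let $S$ be its scope.

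The table $\phi$ is not an input, because the only inputs that change have $x$ in their scope. It is not a combination, because one of its operands would then detect $Q$. So $\phi=\sum_y\phi'$. The table $\phi'$ also changes, yet it does not detect $Q$. Therefore $y\in Q$.

Let $P$ be the component of $G_X-S$ containing $Q$. By (∗), $P$ avoids $X$. Since $R(P)\supseteq R(Q)\ne\emptyset$, it is a piece of $G_X$, and $y\in Q\subseteq P$.

The pairs $(P,y)$ obtained from all $X$ and $Q$ form a witness set. By Lemma 1(b), each pair is determined by the summation that produces $\phi$ and the subset $O(P)\subseteq S$, whichever query it came from. One summation thus accounts for at most $2^{|S|}$ pairs. Under the actual domains, $\phi$ has at least $2^{|S|}$ entries. Hence the cost is at least $\gamma$. □

Our main result follows from Theorems 2 and 3.

**Theorem 4** *For every BN with positive CPTs, every fixed evidence $E=e$ and every workload of width $k$, Algorithm 2 produces online a valid schedule of cost at most $3\rho\cdot\mathrm{OPT}$, with $\rho$ as in (4). If $d^k=n^{o(1)}$, the cost is at most $n^{o(1)}\cdot\mathrm{OPT}$, and $\mathrm{OPT}$ equals $\gamma+q+r$ up to a factor $n^{o(1)}$.*

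The guarantee applies to every prefix of the workload. It limits what a valid schedule can gain from knowing future queries or from using very large tables. It also limits the gain from richer operations, such as the divisions in arc reversal.

**Corollary 1** *For a workload of width $k$ without evidence, any valid schedule can be replaced by one that only multiplies and sums tables with $O(k)$ variables, at no more than $3\rho$ times the cost.*

Theorem 4 could not follow from a nearly linear bound for all workloads, because some repetition is unavoidable.

*Example 3* Take roots $u_1,\ldots,u_h$ and $h$ chains $y_{i,1}\to\cdots\to y_{i,h}$, with arcs $u_t\to y_{i,t}$ for all $i$ and $t$. Without evidence, the queries $\{y_{i,h},y_{j,h}\}$ for $i<j$ form a workload of width $4$. Here $n$, $q$ and $r$ are all $\Theta(h^2)$.

Each $\{u_t\}$ is a piece of every query graph. A witness for it has the form $(P,u_t)$, and $R(P)$ contains exactly two children of $u_t$, which identify the query. Therefore $\mathrm{OPT}\ge\gamma\ge h\binom h2=\Theta(n^{3/2})$.

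## 6 Comparison with arithmetic circuits

A compiled arithmetic circuit (Darwiche 2003) is built for the actual domains and may treat each table entry differently. It is therefore not covered by Theorem 3.

**Definition 10** A *monotone circuit* has CPT entries and nonnegative constants as inputs, and binary sum and product gates. It *answers* a workload if, for every query $X$ and configuration $\xi$ of $X$, some gate equals $p(X=\xi,e)$ for all positive CPTs on the actual domains. Its *size* is the number of gates, including inputs.

The circuit may rely on the fact that each CPT row sums to one. We remove this reliance by the lower-envelope argument of Jerrum and Snir (1982), and then use parse trees as in Komarath et al. (2020).

**Theorem 5** *Suppose every unobserved variable has at least three states. If a monotone circuit of size $L$ answers a workload, then $\gamma\le2L$ and $q,r\le L$. For a workload of width $k$, Algorithm 2 therefore has cost at most $4\rho L$.*

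*Proof* Distinct queries need distinct output gates, and the outputs depend on the CPT of every relevant variable. So $q,r\le L$.

Declare two states of each unobserved variable, and the observed state of each variable in $E$, to be *live*. Declare one other state of every variable to be *dead*. In a CPT row whose parents are all live, give each live state its own indeterminate as its probability, and give the remaining probability to the dead state. In every other row, give the dead state probability $1$. By continuity, the circuit remains correct for small positive values of the indeterminates, and hence as a polynomial identity.

If $\xi$ is live, only configurations that are live on $A=An(X\cup E)$ contribute to $p(X=\xi,e)$. This polynomial has one monomial for each such configuration extending $\xi$. The monomial contains one indeterminate from the CPT of each member of $A$, so the polynomial is homogeneous.

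Replace each input by its lowest-degree homogeneous part. These parts have nonnegative coefficients, so they never cancel. At each sum gate, delete an argument whose lowest degree exceeds that of the other, counting the zero polynomial as having infinite lowest degree. Every gate now computes the lowest-degree part of its former value. We have obtained a monotone circuit in the indeterminates, and its outputs for live $\xi$ are unchanged.

An indeterminate from the CPT of $x$ assigns states to $fa(x)$. For a nonzero gate $g$, let $S(g)$ be the set of unobserved variables to which every monomial of $g$ assigns one and the same state.

Choose one live configuration $\sigma$ of $U-E$ uniformly at random. For each query $X$, take a parse tree for the monomial of $\sigma$ in $p(X=\sigma_X,e)$. Such a tree follows both arguments of each product gate and one argument of each sum gate.

Let $g$ occur in this tree. Let $M(g)\subseteq A$ index the CPTs used below it, and put
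$$V(g)=\bigcup_{x\in M(g)}fa(x),\qquad I(g)=V(g)-S(g).$$
Substituting any monomial of $g$ for its subtree gives a monomial of the output. Hence all monomials of $g$ use exactly the CPTs in $M(g)$ and assign states consistently. They agree with $\sigma$ on every variable of $V(g)$ that lies in $X$ or in a set $fa(x)$ with $x\in A-M(g)$. It follows that $I(g)$ avoids $X$, and that every $x\in A$ with $fa(x)\cap I(g)\ne\emptyset$ lies in $M(g)$. In particular, all neighbours of $I(g)$ lie in $S(g)$.

Let $Q$ be a piece of $G_X$. At the root, $I(g)=A-E-X$ contains $Q$. Take a lowest $g$ with $Q\subseteq I(g)$. It is not an input, since inputs have $I(g)=\emptyset$. Nor is it a product $g_1g_2$. In that case $I(g)\subseteq I(g_1)\cup I(g_2)$, and these two sets are disjoint and nonadjacent, so one of them would contain the connected set $Q$.

Thus $g$ is a sum gate, with a child $g'$ in the tree. We have $V(g')=V(g)$ and $S(g)\subseteq S(g')$, and some $y\in Q$ lies in $S(g')-S(g)$. The component $P$ of $G_X-S(g)$ containing $Q$ lies in $I(g)$, so it is a piece.

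For every $\sigma$, the pairs $(P,y)$ so obtained form a witness set. By Lemma 1(b), the wire from $g'$ to $g$ accounts for at most
$$2^{|S(g)|}\,|S(g')-S(g)|\le2^{|S(g')|}$$
pairs over all queries. It accounts for none unless $\sigma$ agrees with $g'$ on $S(g')$, an event of probability $2^{-|S(g')|}$. There are at most $2L$ wires, so the expected size of the witness set is at most $2L$. Hence $\gamma\le2L$, and Theorem 2 gives the last claim. □

When there is no evidence, our schedule is itself a monotone circuit, with at most $d$ gates per table entry.

**Corollary 2** *Suppose $E=\emptyset$ and every variable has between $3$ and $d$ states. For fixed $k$ and $d$, the smallest monotone circuit answering a workload of width $k$ can be approximated in polynomial time within a factor $2^{O(\sqrt{\log n\log\log n})}$.*

## 7 Conclusion

Butz et al. (2009) argued that inference should be modeled before it is carried out, and they left open how to use the model to remove duplicated work. For queries with common evidence and $d^k=n^{o(1)}$, we have shown that labels suffice to remove all avoidable work up to a factor $n^{o(1)}$. This holds on every network with positive CPTs and without knowledge of future queries. The benchmark is the best valid schedule or, when unobserved variables have at least three states, the smallest monotone circuit.

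The result is asymptotic, and we make no claim about practical speed. It does not charge for the polynomial planning time, which is paid once and serves all CPT values and all observed values of the same evidence variables. It also does not compare with methods that exploit particular numbers in the CPTs, or with entrywise circuits that subtract or divide. Two questions remain open: whether the ratio can be made polylogarithmic for fixed $k$ and $d$, and what can be guaranteed when each query brings its own large evidence set.
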